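# Tight Bounds for Distributed Zero-Sum Games via Lazy Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the experts problem and zero-sum games when the data is a sum of shares held by $s$ servers. At near-optimal regret, known protocols for $n$ experts send about $n$ bits on each of $T$ days. We show that $\tilde O(n+T)$ linear measurements suffice in total, even against an adaptive adversary. Building on this, we determine the number of linear measurements needed to solve an $n\times n$ zero-sum game to accuracy $\epsilon\le 1/10$:
$$\tilde\Theta\big(\min\{n^2,\ n+\sqrt n/\epsilon\}\big).$$
The best previous algorithm makes $\tilde O(n\epsilon^{-2/3})$ measurements. Our algorithm gives a protocol with the displayed number of bits per server. This is optimal among all protocols when $\epsilon\ge n^{-1/2}$, and for every $\epsilon$ when $s$ is a sufficiently large polynomial in $n$. No lower bound restricts memory.

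## 1 Introduction

In prediction with expert advice, a learner picks one of $n$ experts on each of $T$ days and competes with the best fixed expert. Jia et al. [1] study the case where each cost is spread over $s$ servers. When the shares are summed, they obtain average regret $R$ with $\tilde O(n/R^2+Ts)$ bits. They prove a matching lower bound for servers with very little memory.

The term $n/R^2$ comes from updating all $n$ weights $1/R^2$ times. A similar product appears in a main application of expert algorithms, solving zero-sum games. As a *motivating example*, suppose each server holds its contribution to the loss of $n$ models in $n$ scenarios, and we want the mixture of models with the best worst-case total loss. Known methods exchange a vector of length $n$ per iteration, and progress has come from reducing the number of iterations.

We show that this product is unnecessary. A server with memory can cheaply report any *linear measurement* of its past data. We design weights that sketches can maintain with only polylogarithmically many updates per expert. We then use these weights to solve games, and prove that the resulting algorithm is optimal up to logarithmic factors. Throughout, let
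$$Q(n,\epsilon)=\min\{n^2,\ n+\sqrt n/\epsilon\}.$$

**Table 1.** Linear measurements for an $n\times n$ game with $\epsilon\ge n^{-3/2}$, up to logarithmic factors.

| Method | General $\epsilon$ | $\epsilon=n^{-1/2}$ |
|---|---|---|
| Sampled multiplicative weights [6] | $n/\epsilon^2$ | $n^2$ |
| Mirror prox [7] | $n/\epsilon$ | $n^{3/2}$ |
| Karmarkar, O'Carroll and Sidford [8] | $n/\epsilon^{2/3}$ | $n^{4/3}$ |
| **Upper bound (Theorem 5.2)** | $n+\sqrt n/\epsilon$ | $n$ |
| **Lower bound (Theorem 5.3)** | $n+\sqrt n/\epsilon$ | $n$ |

**Table 2.** Communication bounds proved here, in bits.

| Problem | Bound |
|---|---|
| Experts, regret $\tilde O(T^{-1/2})$ | $\tilde O(s(n+T))$ |
| Games, all $s$ and $\epsilon$ | $\tilde O(s\,Q(n,\epsilon))$ |
| Games, all $s\ge2$ | $\tilde\Omega(sn)$ |
| Games, $s$ a large polynomial in $n$ | $\tilde\Omega(s\,Q(n,\epsilon))$ |

In particular, accuracy $1/\sqrt n$ costs essentially no more than constant accuracy, and any polynomially better accuracy costs polynomially more.

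## 2 Related Work

**Distributed learning with expert advice.** Kanade et al. [2] treat costs that arrive at one server per day. Our model is that of [1], and Appendix C gives a detailed comparison. Woodruff and Zhou [3] obtain $\tilde O((n+s)/R^2)$ bits for sums and extend the message-passing protocols to $\ell_p$ aggregation. Memory-bounded learners are studied in [4, 5].

**Query complexity of games.** Karmarkar et al. [8] solve games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. Kornowski and Shamir [9] show that this is optimal for deterministic algorithms. A product returns $n$ numbers, whereas we count single numbers. Our algorithm works in the vector-matrix-vector model of [10].

**Lazy maintenance.** Finding large coordinate changes by sketching dyadic time intervals is a known technique in interior point methods [11]. Carmon et al. [12] combine such data structures with rejection sampling for games, and [8] limits movement by regularizing toward several earlier points. We also use variance reduction around a snapshot, as in [13], and an extragradient step, as in [7]. Our potential resembles NormalHedge [14], and its credit variable is a form of Morris's approximate counter. The new ingredient is that the potential itself bounds the cost of tracking its weights.

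**Lower bounds for linear algebra.** Braverman et al. [15] use the least singular value of a Gaussian matrix to bound matrix-vector queries. After such queries the unexplored part is again an i.i.d. Gaussian matrix. General measurements destroy this structure, so we use a winding number argument. The $\tilde\Omega(n)$ part of our bound is the adaptive sensing argument of [16].

## 3 Preliminaries and Notation

We assume $n,T\ge2$. We write $\Delta_n$ for the probability simplex and $\mathbf 1$ for the all-ones vector. Tildes hide factors polylogarithmic in $nTs/\epsilon$. Local computation is free. Costs of algorithms are worst-case, and the success probability is $9/10$ unless stated otherwise.

### 3.1 Distributed Experts Problem

On day $t$, server $k$ receives a nonnegative vector $l^{t,k}$, and the cost vector is $l^t=\sum_k l^{t,k}\in[0,1]^n$. The learner picks $i_t$ using only the costs of earlier days. Its regret is
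$$R=\frac1T\max_i\sum_{t=1}^T\big(l^t_{i_t}-l^t_i\big).$$
An *adaptive adversary* chooses $l^t$ knowing all earlier coins and messages, but not the coins of day $t$. A *measurement* returns $\langle v,l^1+\dots+l^{t'}\rangle$ for a chosen vector $v$ and a completed day $t'$.

### 3.2 Distributed Zero-Sum Games

Server $k$ holds $A^{(k)}\in[-1,1]^{n\times n}$, and $A=\sum_kA^{(k)}$ also lies in $[-1,1]^{n\times n}$. An *$\epsilon$-solution* is a pair $x,y\in\Delta_n$ with
$$\max_i(Ax)_i-\min_j(A^\top y)_j\le\epsilon .$$
A *measurement* returns $\sum_{ij}V_{ij}A_{ij}$ exactly, for an adaptively chosen real matrix $V$. It is *bilinear* if $V$ has rank one.

**Communication models.** In the message-passing model, a coordinator has a private channel to each server. In the broadcast model, everyone sees every message. We prove upper bounds in the first model and lower bounds in the second, so all bounds hold in both. When we count bits, inputs are binary fractions of logarithmic length.

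## 4 Proposed Algorithms

### 4.1 Overview

Each expert has a *slack* $u_i$, and the learner's task is to keep all slacks positive. With exponential weights, every slack can oscillate about $\sqrt T$ times, and each oscillation forces a weight update.

Our weights also favor experts that have recently gained on the learner, at every dyadic time scale. The learner therefore profits from oscillation. Whenever an expert moves enough to need an update, part of this profit is stored as a *credit*, which forces its slack to stay larger. Credits grow geometrically and slacks are bounded, so each expert needs few updates.

The rest of the profit lowers a potential. In the game algorithm, this decrease pays for all the sampling variance. The cumulative error then stays $\tilde O(\sqrt n)$ over the whole run.

### 4.2 TRACK

Let $L=\lceil20\ln(nT)\rceil$, let $c>0$ be a small absolute constant, and let $\delta=c^2L^{-6}$. Both algorithms move a vector $u\in\mathbb R^n$ for $T$ steps. Its value after step $t$ is $u(t)$, with $u(0)=\mathbf 1$. It is accessible only through measurements.

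Expert $i$ has a credit $q_i$, initially $L^2$. It also has *anchors* $a_{i0},\dots,a_{i,L-1}$, initially $1$, which are past values of $u_i$. Define
$$\omega_i=\frac{q_i+\sum_j(u_i-a_{ij})^2}{u_i^2},\qquad \phi_i=u_i^{-L}e^{\omega_i},\qquad w_i=-\phi_i',\qquad \Phi=\sum_i\phi_i .$$
Primes on $\phi_i$ denote derivatives in $u_i$. To *refresh* $i$ is to measure $u_i$ and its anchors and store the current values as $\bar u_i,\bar\phi_i,\bar w_i$. This takes $O(L)$ measurements. Time $0$ counts as a refresh of every expert.

> **Algorithm 1: TRACK$(t)$**, called at the end of step $t$.
> 1. Define $e_i=\sum_{j:\,2^j\mid t}\big(u_i(t)-u_i(t-2^j)\big)^2/\bar u_i^2$.
> 2. Draw $\xi$ uniformly from $(0,1)$. Call $i$ *hit* if $e_i\ge\delta\xi$. Find all hit experts by sketching (Appendix B.1).
> 3. For every hit $i$, add $\delta\bar u_i^2/4$ to $q_i$.
> 4. For all $i$ and all $j$ with $2^j\mid t$, redefine $a_{ij}=u_i(t)$. This needs no measurement.
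> 5. Refresh every hit expert.

Call time $t$ *safe* if $u>0$ and $\Phi\le e^{3L^2}$ after TRACK$(t)$. Let $\tau$ be the first unsafe time, or $T$ if there is none. Let $E_i$ be the sum of $e_i$ over the calls since $i$ was last refreshed. Extra refreshes at the ends of steps are allowed.

**Theorem 4.1.** *Let $\eta\le cL^{-2}$, and suppose each step up to $\tau$ moves $u$ by at most $2\eta$ in $\ell_\infty$. The following hold for $t\le\tau$.*

*(a) Keep the credits and anchors of time $t-1$. Let $\|u-u(t-1)\|_\infty\le2\eta$ and $g_i=(u_i-u_i(t-1))/\bar u_i$. Then $u_i,\phi_i,w_i$ are within a factor $1.02$ of $\bar u_i,\bar\phi_i,\bar w_i>0$. With constants independent of $c$,*
$$\bar w_i=O(L^2\bar\phi_i),\qquad \frac{\bar\phi_i}{\bar u_i^2}\le\phi_i''=O(L^2\bar w_i),\qquad\Big(\frac{w_i}{\bar w_i}-1\Big)^2=O(L^6E_i+L^4g_i^2).$$

*(b) In expectation over $\xi$, TRACK$(t)$ lowers $\Phi$ by at least $D_t/4$. Here $D_t=\sum_i\bar\phi_i\min\{e_i,1\}$ uses the values stored before the call.*

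*(c) All calls up to $\tau$ use $\tilde O(n+T)$ measurements in expectation, counted until the first sketch failure. Such a failure has probability at most $(nT)^{-10}$.*

### 4.3 LAZY-E

For the experts problem, set $\eta=c/(L\sqrt T)$ and
$$u(t)=\mathbf 1-\eta\sum_{t'\le t}\big(l^{t'}_{i_{t'}}\mathbf 1-l^{t'}\big).$$

> **Algorithm 2: LAZY-E.** For $t=1,\dots,T$:
> 1. Draw $i$ with probability proportional to $\bar w_i$ and compute $w_i$ by measurements. Accept with probability $w_i/(2\bar w_i)$, and otherwise repeat.
> 2. Play the accepted expert $i_t$. When the day ends, measure $l^t_{i_t}$.
> 3. Call TRACK$(t)$.

### 4.4 LAZY-G

By a classical reduction, it suffices to take a skew-symmetric $S\in[-1,1]^{n\times n}$ and find $p\in\Delta_n$ with $Sp\le\epsilon\mathbf 1$. The algorithm keeps an explicit vector $Y$, initially $Y^0=\mathbf 1/n$. Set $\eta=c/(L^5\sqrt n)$ and
$$u=\mathbf 1-\eta S(Y-Y^0).$$
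Every measurement of $u$ is then a bilinear measurement of $S$.

> **Algorithm 3: LAZY-G.** For $t=1,\dots,T$:
> 1. Let $\kappa_i=\min\{1,Y_i\}$, $Z=\sum_i\bar w_i/\kappa_i$ and $\pi_i=\bar w_i/(\kappa_iZ)$.
> 2. Add $\bar w/Z$ to $Y$.
> 3. Draw $i\sim\pi$, compute $w_i$ at the current $u$, and add $\kappa_i(w_i/\bar w_i-1)$ to $Y_i$.
> 4. Call TRACK$(t)$. If $n\mid t$, refresh all experts.
>
> Return $p=Y/\|Y\|_1$.

Line 3 corrects the stale weights of line 2 in expectation. The factors $\kappa_i$ keep $Y$ positive.

## 5 Formal Guarantees

The theorems below are proved in Appendix B.

### 5.1 Upper Bound

**Theorem 5.1.** *LAZY-E has regret $O(\log(nT)/\sqrt T)$ against an adaptive adversary and uses $\tilde O(n+T)$ measurements. It can be run with $\tilde O(s(n+T))$ bits of communication and $\tilde O(n)$ memory per server.*

**Theorem 5.2.** *An $\epsilon$-solution can be found with $\tilde O(Q(n,\epsilon))$ bilinear measurements, and with $\tilde O(s\,Q(n,\epsilon))$ bits of communication.*

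### 5.2 Lower Bound

Let $\epsilon\le1/10$. Here $\tilde\Omega$ hides only powers of $\log n$.

**Theorem 5.3.** *Every randomized adaptive algorithm that finds an $\epsilon$-solution makes $\tilde\Omega(Q(n,\epsilon))$ linear measurements.*

**Theorem 5.4.** *For $s\ge2$, every randomized protocol that finds an $\epsilon$-solution sends $\tilde\Omega(sn)$ bits. There is also an absolute constant $c_1$ such that, for any fixed $c_2$ and $n^{c_1}\le s\le n^{c_2}$, every such protocol sends $\tilde\Omega(s\,Q(n,\epsilon))$ bits.*

Theorem 5.3 has two further consequences.

- A matrix-vector product is $n$ measurements. Taking $n=\lceil\epsilon^{-2/3}\rceil$ extends the $\tilde\Omega(\epsilon^{-2/3})$ bound of [9] to randomized algorithms.
- Suppose a learner has regret $R\le1/40$ with probability $19/20$ against adaptive adversaries. Two copies playing each other give a $4R$-solution, so the learner makes $\tilde\Omega(Q(n,R))$ measurements. Thus $\tilde O(n)$ measurements give regret $\tilde O(T^{-1/2})$ up to the horizon $T=\tilde\Theta(n)$, and no further.

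We leave open the bit complexity of games with few servers when $\epsilon\ll n^{-1/2}$.

## A Preliminaries

We use three published results.

**Fact A.1** [17]. From $O(L)$ inner products of $v\in\mathbb R^n$ with random sign vectors, one can compute a number that lies in $[\|v\|^2,2\|v\|^2]$ with probability at least $1-e^{-L}$. Each sign vector is described by $O(\log n)$ bits.

**Fact A.2** [18]. Deciding whether two sets $X,X'\subseteq[n]$ with $|X\cap X'|\le1$ intersect takes $\Omega(n)$ bits of randomized two-party communication.

**Fact A.3** (DIFFDIST [4]). Each of $s$ players holds $n$ bits, all independent. Either all bits are fair, or in one random coordinate every player's bit has mean $1/2-\theta$. Distinguishing the two cases with probability $2/3$ takes $\Omega(n/\theta^2)$ bits in the broadcast model.

## B Proofs

### B.1 Theorem 4.1

We first consider one expert and drop its index. Let $\beta=uw/\phi$.

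**Lemma B.1.** *For $u>0$ and $q\ge 0$,*
$$(L+\omega)/3\le\beta\le3(L+\omega),\qquad \beta^2\le u^2\phi''/\phi\le2\beta^2 .$$
*There is also an absolute constant $C\ge1$ with the following property. Suppose $\omega\le4L^2$, and $u$ and every anchor change by at most $\theta u$, where $\theta\le1/(100CL^2)$. Then $\omega,\ln u,\ln\phi,\ln w$ each change by at most $CL^2\theta$.*

*Proof.* Let $d_j=(u-a_j)/u$ and $F=\sum_jd_j$, so $|F|\le\sqrt{L\omega}$. We have $u\,\partial_u\omega=2F-2\omega$ and $u\,\partial_uF=L-F$. Hence
$$\beta=L+2\omega-2F,\qquad u^2\phi''/\phi=\beta^2+3\beta-2F .$$
The bounds on $\beta$ follow from $2|F|\le\frac23L+\frac32\omega$ and $2|F|\le L+\omega$. The bounds on $\phi''$ follow from $2|F|\le3\beta$ and $\beta\ge L/3\ge6$.

For the second claim, move between the two states linearly in unit time. Then $|\dot u|/u\le2\theta$ and $|\dot d_j|\le4\theta+2\theta|d_j|$. As long as $\omega\le5L^2$, this gives $|\dot F|,|\dot\omega|,|\dot\beta|=O(L^2\theta)$. For large $C$, $\omega$ therefore never reaches $5L^2$. Since $\beta\ge1$ and $w=\beta\phi/u$, integrating proves the claim. ∎

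At a safe time $t\le\tau$, we have $u_i\le1+2\eta T\le e^L$. Therefore
$$\omega_i\le\ln\Phi+L\ln u_i\le4L^2,\qquad u_i\ge\sqrt{q_i/\omega_i}\ge1/2. \tag{1}$$
Time $0$ is safe, since $\Phi_0=ne^{L^2}$.

**Proof of (a).** Let $t_0\le t-1$ be the last refresh of $i$. The credit $q_i$ has not changed since then. Consider a dyadic interval that ended in $(t_0,t-1]$. Since $i$ was not hit, the change of $u_i$ over this interval is at most $\bar u_i\sqrt{\min\{\delta,E_i\}}$.

Anchor $j$ was $u_i(2^j\lfloor t_0/2^j\rfloor)$ at time $t_0$, and it is now $u_i(2^j\lfloor(t-1)/2^j\rfloor)$. The range between these two times is a union of at most $2L$ dyadic intervals of length at least $2^j$. Their right endpoints are multiples of $2^j$ above $2^j\lfloor t_0/2^j\rfloor$, so they lie in $(t_0,t-1]$. The case $j=0$ covers $u_i(t-1)$ itself. Thus $u_i$ and all its anchors have changed by at most $\theta\bar u_i$, where
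$$\theta=2L\sqrt{\min\{\delta,E_i\}}+|g_i|\le2L\sqrt\delta+4\eta\le6c/L^2 .$$
For small $c$, Lemma B.1 and (1) at time $t_0$ give every claim. This argument uses the bound on step sizes only for steps before $t$.

**Proof of (b).** Let $\rho=\bar u_i^2/u_i(t)^2$, which lies in $[0.9,1.1]$ by (a). The call multiplies $\phi_i$ by
$$\exp\big(\rho\delta\,\mathbb 1[i\text{ is hit}]/4-\rho e_i\big).$$
A hit has probability at most $e_i/\delta$, so this factor has mean at most
$$e^{-\rho e_i}\Big(1+\frac{e_i}{\delta}\big(e^{\rho\delta/4}-1\big)\Big)\le e^{-\rho e_i/2}\le1-\frac{\min\{e_i,1\}}3 .$$
Sum over $i$ and use $\phi_i\ge\bar\phi_i/1.02$.

**Proof of (c).** By (1) at the last refresh, $q_i\le4L^2\bar u_i^2$. So each hit multiplies $q_i$ by at least $1+\delta/(16L^2)$. At safe times $q_i\le4L^2e^{2L}$. Hence each expert is hit $O(L^3/\delta)$ times up to $\tau$.

To find the hit experts, search a balanced binary tree on $[n]$ from the root. At a node $B\subseteq[n]$, estimate $e(B)=\sum_{i\in B}e_i$ by applying Fact A.1 to each level $j$. Use fresh coins, and round each $1/\bar u_i$ up to a power of two. This takes $O(L^2)$ measurements and gives a number in $[e(B),8e(B)]$. Expand the node if this number is at least $\delta\xi$. At a leaf, measure $e_i$ exactly.

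All estimates are correct except with probability $2nTLe^{-L}\le(nT)^{-10}$. In that case every hit expert is found.

Let $h_i=\min\{1,e_i/\delta\}$ be the probability that $i$ is hit. At each depth, at most $\sum_i\min\{1,8h_i/\xi\}$ nodes are expanded. Moreover,
$$\mathbb E_\xi\min\{1,8h_i/\xi\}\le8h_i\big(1+\ln(1/h_i)\big)=O(L)\,(h_i+1/n).$$
A call therefore has expected cost $O(L^4)(1+\sum_ih_i)$. Summing over the calls and using the bound on the number of hits gives $\tilde O(n+T)$. ∎

In the next two proofs we analyze the process with exact hit sets. The actual algorithm agrees with it unless a sketch fails. We stop the algorithm at $100$ times its expected cost bound, or if an operation is undefined. Together these add at most $1/100+(nT)^{-10}$ to the failure probability.

### B.2 Theorem 5.1

If $T<L^2$, the regret bound is trivial. Otherwise $\eta\le cL^{-2}$, and Theorem 4.1 applies.

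Fix $t\le\tau$ and condition on the past and on $l^t$. By Theorem 4.1(a), rejection sampling takes $O(1)$ expected trials and returns $i_t\sim w/\|w\|_1$. By Taylor's theorem, the move of $u$ changes $\Phi$ by at most
$$\eta\sum_iw_i\big(l^t_{i_t}-l^t_i\big)+O(\eta^2L^4)\,\Phi .$$
The first term has mean zero, and TRACK does not increase $\Phi$ in expectation. For small $c$ we get
$$\mathbb E\Phi_\tau\le\big(1+O(\eta^2L^4)\big)^T\Phi_0\le ne^{2L^2}.$$

By (1), $u(\tau)>0$, so an unsafe time requires $\Phi_\tau>e^{3L^2}$. This has probability at most $ne^{-L^2}$. If all times are safe, then $u(T)\ge\frac12\mathbf 1$, which means $R\le1/(2\eta T)=O(L/\sqrt T)$. The number of measurements follows from Theorem 4.1(c).

**Communication.** Each server stores its cumulative cost vectors at the current time and at the $L$ anchor times. It also stores the rounded values of $1/\bar u_i$, which the coordinator sends at each refresh. A measurement is specified by a time, a tree node and a seed. Each server returns its share exactly in $\tilde O(1)$ bits. ∎

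### B.3 Theorem 5.2

Reading every entry takes $n^2$ measurements, so it suffices to prove the bound $\tilde O(n+\sqrt n/\epsilon)$. We may assume that $\epsilon$ is below a small constant.

**Symmetrization** [19]. Let $B=(A+3\cdot\mathbf 1\mathbf 1^\top)/4$, whose entries lie in $[1/2,1]$, and let
$$S=\begin{pmatrix}0&B&-\mathbf 1\\-B^\top&0&\mathbf 1\\ \mathbf 1^\top&-\mathbf 1^\top&0\end{pmatrix}.$$
Suppose $p=(y,x,\nu)$ is a probability vector with $Sp\le\epsilon\mathbf 1$. Then
$$Bx\le(\nu+\epsilon)\mathbf 1,\qquad B^\top y\ge(\nu-\epsilon)\mathbf 1,\qquad\|y\|_1\le\|x\|_1+\epsilon .$$
The first two inequalities give $\|x\|_1\le2(\nu+\epsilon)$ and $\nu\le\|y\|_1+\epsilon$. Since $\|x\|_1+\|y\|_1+\nu=1$, both norms are $\Omega(1)$. After normalization, the pair has gap at most
$$\frac{\nu+\epsilon}{\|x\|_1}-\frac{\nu-\epsilon}{\|y\|_1}=O(\epsilon)$$
in $B$, and four times this in $A$. A bilinear measurement of $S$ takes two of $A$. From now on, $n$ denotes the dimension of $S$.

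**One step.** Fix $t\le\tau$ and condition on the past. Let $u^+$ be the slack after line 2, and let $w^+$ be the weights there. Put $g_i=(u_i^+-u_i(t-1))/\bar u_i$. Let $\zeta$ be the vector added in line 3.

Since $\|\bar w\|_1\le Z$, line 2 moves $u$ by at most $\eta$. Theorem 4.1(a) then gives $|\zeta_i|\le0.02\,\kappa_i$. By induction, $Y$ stays positive and each step moves $u$ by at most $2\eta$.

Expand $\Phi$ around $u^+$ in both directions, using both bounds on $\phi_i''$. Lines 2 and 3 together change $\Phi$ by at most
$$\eta\Big\langle w^+,S\Big(\frac{\bar w}Z+\zeta\Big)\Big\rangle-\frac12\sum_i\bar\phi_ig_i^2+O(\eta^2L^2)\,\|\bar w\|_1\|\zeta\|_1^2. \tag{2}$$
We have $\mathbb E\zeta=(w^+-\bar w)/Z$. By skew-symmetry, the first term has mean $\eta\langle w^+,Sw^+\rangle/Z=0$. For the last term, Theorem 4.1(a) gives
$$\|\bar w\|_1\,\mathbb E\|\zeta\|_1^2\le\sum_i\bar w_i\Big(\frac{w_i^+}{\bar w_i}-1\Big)^2=O(L^8)\sum_i\bar\phi_i\,(E_i+g_i^2).$$
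Recall that $\eta^2L^{10}=c^2/n$. For small $c$, the middle term of (2) absorbs the terms in $g_i^2$. Adding the effect of TRACK gives
$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\text{past}]\le\frac1{4n}\sum_i\bar\phi_iE_i-\frac14\,\mathbb E[D_t\mid\text{past}]. \tag{3}$$

**Summing over steps.** Each term $\bar\phi_ie_i$ in $\sum_i\bar\phi_iE_i$ comes from an earlier call $t'$ in which $i$ was not hit. There $e_i<\delta\le1$, and $\bar\phi_i$ has not changed since. So the same term occurs in $D_{t'}$. It remains in $\sum_i\bar\phi_iE_i$ for at most $n$ steps, because all experts are refreshed every $n$ steps. Thus, on every sample path,
$$\sum_{t\le\tau}\sum_i\bar\phi_iE_i\le n\sum_{t\le\tau}D_t .$$
With (3), this gives $\mathbb E\Phi_\tau\le\Phi_0$. All times are therefore safe except with probability $ne^{-2L^2}$. In that case (1) gives $S(Y-Y^0)\le\mathbf 1/(2\eta)$, and so $SY\le\mathbf 1/\eta$.

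**Growth of $Y$.** Let $\Gamma=\sum_i(Y_i+\ln Y_i)$. Line 2 raises the $i$-th term by at least $\pi_i$ if $Y_i\ge1$. Otherwise it raises that term by at least $\ln(1+\pi_i)\ge\pi_i\ln2$. Line 3 lowers $\Gamma$ by at most $0.05$. Each step therefore adds at least $1/2$ to $\Gamma$, and at the end
$$2\|Y\|_1\ge\Gamma\ge T/2-n\ln n .$$
Choose $T=\tilde O(n+\sqrt n/\epsilon)$ with $T\ge4n\ln n$ and $\eta T\ge8/\epsilon$. Then $\|Y\|_1\ge T/8$ and $Sp\le\epsilon\mathbf 1$. Line 3 and the full refreshes use $O(LT)$ measurements, and Theorem 4.1(c) covers the rest.

**Communication.** The coordinator forwards all answers, sampled indices, hit experts and sketch specifications. Every server can then compute $Y$. Round each increment of $Y$ up to a multiple of $2^{-10L^2}$, so that each share of a measurement has $\tilde O(1)$ bits. Since $\|w\|_1=O(L^2e^{3L^2})$, rounding adds $O(1)$ in total to the bound on $\mathbb E\Phi_\tau$. It can only increase $\Gamma$. ∎

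### B.4 Lower Bound Proof

We prove Theorems 5.3 and 5.4 together, for large $n$. A *standard Gaussian* in a complex space has independent $N(0,1)$ real coordinates. We write $\sigma_{\min}$ for the least singular value.

We use the following standard observation. Adaptive measurements of a standard Gaussian may be taken orthonormal, and their answers are then independent $N(0,1)$. After $K$ measurements, the posterior is Gaussian with covariance $I-P$, where $P$ is a projection of rank at most $K$. Its mean has expected squared norm at most $K$.

#### Step 1: the linear term

Let every row of $A$ equal a vector $z$. If $z_i$ is below all other entries by at least $0.4$, then every $\epsilon$-solution has $x_i\ge3/4$.

*Measurements.* Let $\gamma=1/(100\sqrt{\ln n})$. Under $P_0$, let $z\sim N(0,\gamma^2I)$. Under $P_i$, also subtract $1/2$ from $z_i$. The event $x_i\ge3/4$ has probability at least $0.9-o(1)$ under $P_i$. Under $P_0$, its probability averages at most $1/n$ over $i$. By the chain rule, the laws of the transcripts satisfy
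$$\frac1n\sum_i\mathrm{KL}(P_0\|P_i)\le\frac K{8\gamma^2n}.$$
Pinsker's inequality gives $K=\Omega(n/\log n)$.

*Bits.* Let $\theta=100\sqrt{\ln n/s}$. If $\theta\le1/4$, a player with bit vector $X^{(k)}$ in Fact A.3 contributes $(X^{(k)}-\frac12\mathbf 1)/(2s\theta)$ to $z$. With probability $1-o(1)$, each entry of $z$ is within $1/20$ of its mean. That mean is $-1/2$ at a biased coordinate and $0$ elsewhere. Inspecting the heaviest coordinate of $x$ decides the case with $O(s\log n)$ more bits. This gives the bound $\Omega(sn/\log n)$.

If $\theta>1/4$, then $s=O(\log n)$. The same bound follows from Fact A.2 with $z=-(\mathbf 1_X+\mathbf 1_{X'})/2$.

#### Step 2: a nearly standard Gaussian matrix can be nearly singular

Define
$$\mathcal G(\sigma,\theta)=\big\{X\in\mathbb C^{m\times m}:\ \sigma_{\min}(X)\ge\sigma,\ |\det X|\ge(\theta m)^{m/2}\big\}.$$
For a random $X\in\mathbb C^{m\times m}\cong\mathbb R^{2m^2}$ with covariance $\Sigma$, define its deviation from the standard Gaussian by
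$$\mathrm{dev}(X)=\|\mathbb EX\|_F^2+\|\Sigma^{1/2}-I\|_F^2 .$$

**Lemma B.2.** *There is an absolute constant $c_0>0$ such that, for $0<\sigma\le1$, every Gaussian $X$ with $\mathrm{dev}(X)\le c_0m^2$ satisfies*
$$\Pr[X\notin\mathcal G(\sigma,1/100)]\ge c_0(\sigma/m)^3 .$$

*Proof.* Let $\alpha=c_0^{1/3}$. At most $\alpha m^2$ eigenvalues of $\Sigma^{1/2}$ lie below $1-\alpha$. Let $V_0$ be the real span of the other eigenvectors. Then $V=V_0\cap\sqrt{-1}\,V_0$ is a complex subspace of real codimension at most $2\alpha m^2$. Its projection $P_V$ satisfies $\Sigma\succeq(1-\alpha)^2P_V$.

We can therefore write $X=X_0+G$ with independent summands, where $G$ is $1-\alpha$ times a standard Gaussian in $V$. Since $\operatorname{tr}\Sigma\le(\sqrt2+\sqrt{c_0})^2m^2$, we have $\mathbb E\|X_0\|_F^2=O(\alpha m^2)$. Let $G'$ be an independent copy of $G$. For small $c_0$, with probability at least $0.8$,
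$$\|X_0\|_F^2<m^2/400,\qquad\|G\|_F^2+\|G'\|_F^2\le40m^2. \tag{4}$$

For each $(z_1,z_2)$ on the unit sphere $\mathbb S^3\subset\mathbb C^2$, the matrix $X_0+z_1G+z_2G'$ has the law of $X$. Take a net of $\mathbb S^3$ of mesh $\sigma/(7m)$ and size $O((m/\sigma)^3)$ that contains $(1,0)$. Suppose the lemma fails. For small $c_0$, a union bound gives an outcome where (4) holds and every net point gives a matrix in $\mathcal G(\sigma,1/100)$.

For this outcome, the polynomial $f(z_1,z_2)=\det(X_0+z_1G+z_2G')$ has no zero on $\mathbb S^3$. The sphere is simply connected, so the loop $z\mapsto f(z,0)$, $|z|=1$, has winding number zero. By the argument principle, all roots $r$ of $f(\cdot,0)$ lie outside the unit disc. There are at most $m$ of them. Using the AM–GM inequality on singular values,
$$|\det X|=|\det X_0|\prod_r|1-1/r|\le2^m\big(\|X_0\|_F^2/m\big)^{m/2}<(m/100)^{m/2}.$$
This contradicts the condition at the net point $(1,0)$. ∎

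#### Step 3: a game solver certifies nonsingularity

Set
$$\lambda=\lceil\log_2n\rceil,\qquad m=\Big\lfloor\min\Big\{\frac n{\lambda^2},\frac1{\epsilon\sqrt n\,\lambda^4}\Big\}\Big\rfloor .$$
If $m<\lambda^3$, then $Q(n,\epsilon)=O(n\lambda^7)$ and Step 1 suffices. So assume $m\ge\lambda^3$. By monotonicity we may also assume $\epsilon\ge n^{-3}$. Let $d=\lfloor n/(\lambda^2m)\rfloor$ and $N=dm$, so that $Nm=\tilde\Omega(Q(n,\epsilon))$.

Let $M=\operatorname{diag}(M_1,\dots,M_d)$ have independent standard Gaussian blocks in $\mathbb C^{m\times m}$. In one *run*, draw public standard Gaussians $b,f_1,\dots,f_n,g_1,\dots,g_n\in\mathbb C^N$. Apply the solver to the game
$$A_{ii'}=\frac{\operatorname{Re}\langle f_i,\ \rho Mg_{i'}-b\rangle}H,\qquad\rho=\sqrt N\lambda^2,\quad H=N\sqrt m\,\lambda^4 .$$
Each measurement of $A$ is one real-linear measurement of $M$. The following hold with probability $1-o(1)$.

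1. *All $f_i$ and $g_i$ have norm at most $\sqrt n$, and the convex hull of each family contains the unit ball.* The norm bound follows from $N\le n/\lambda^2$. A net of the sphere of mesh $1/\sqrt n$ has size $(3\sqrt n)^{2N}=e^{o(n)}$. Each net point has real inner product at least $2$ with some $f_i$, except with probability $0.98^n$. So the support function of the hull is at least $1$ in every direction. The same argument applies to the $g_i$.

2. *$\|M^{-1}b\|\le\rho$.* The kernel of $[M_j,\,b_j]$ is a uniform complex line, so $1/(1+\|M_j^{-1}b_j\|^2)$ is $\mathrm{Beta}(1,m)$. Hence $\Pr[\|M_j^{-1}b_j\|^2>t]\le m/t$, and $\mathbb E\min\{\|M_j^{-1}b_j\|^2,\rho^2\}=O(m\lambda)$. Sum over $j$ and apply Markov's inequality.

3. *All entries of $A$ are $o(1)$.* We have $\|M\|_F=O(\sqrt{Nm})$ and $\|Mg_{i'}\|=O(\sqrt\lambda\,\|M\|_F)$ for all $i'$. A Gaussian tail bound for the $f_i$ then bounds every numerator by $O(\lambda\rho\sqrt{Nm})=o(H)$.

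By items 1 and 2, the game has value $0$. From the solver's output $x$, form $v=\rho\sum_ix_ig_i$, so $\|v\|\le n^2$. If the output is even a $3\epsilon$-solution, item 1 gives
$$\|Mv-b\|\le3\epsilon H\le3\sqrt d/\lambda\le\sqrt d/100 .$$
Then all but $d/400$ blocks satisfy $\|M_jv_j-b_j\|\le1/5$.

End the run by measuring $Mv$, which takes $2N$ measurements. Block $j$ *passes* if $\|v\|\le 2n^2$ and its measured residual is at most $1/4$. We allow an error of $1/20$ in this residual. Perform $r=100\lambda$ independent runs with the same $M$, and call a block *certified* if it passes at least half of them. Let $\Pi$ contain all public vectors, coins and answers, so that $\Pi$ determines the certified blocks. Let $j$ be a uniformly random block.

Block $j$ fails a given run with probability at most $0.11$. By Markov's inequality, it is certified with probability at least $0.78$.

Let $\sigma=n^{-3}$, and suppose $\sigma_{\min}(M_j)<\sigma$. Fix a unit vector $y$ with $\|y^*M_j\|<\sigma$. Passing a run forces $|y^*b_j|\le0.3+2/n\le1/2$. Given $M$, these events are independent across runs and have probability at most $1/8$ each. Such a block is therefore certified with probability at most $2^r8^{-r/2}\le n^{-50}$.

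Next, $|\det M_j|^2$ is distributed as $2^m\prod_{k=1}^m\Gamma_k$, where the $\Gamma_k\sim\mathrm{Gamma}(k,1)$ are independent. Since $\mathbb E\,\Gamma_k^{-1/2}\le2/\sqrt k$, we have $\mathbb E|\det M_j|^{-1}\le(2e/m)^{m/2}$. Hence $|\det M_j|<(m/25)^{m/2}$ with probability at most $2^{-m}$.

So with probability at most $2n^{-50}$, block $j$ is certified and lies outside $\mathcal G(\sigma,1/25)$. By Markov's inequality, with probability at least $3/4$ over $(j,\Pi)$,
$$\Pr[M_j\notin\mathcal G(\sigma,1/25)\mid\Pi]\le n^{-40}. \tag{5}$$

#### Step 4: Theorem 5.3

If the solver makes $K$ measurements, the runs make $K'=r(K+2N)$ in total. Given $\Pi$, each block is Gaussian with covariance $\Sigma_j\preceq I$. Therefore $\|\Sigma_j^{1/2}-I\|_F^2\le\operatorname{tr}(I-\Sigma_j)$, and these traces sum to at most $K'$. The squared norms of the means also sum to at most $K'$ in expectation. Thus
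$$\mathbb E_{j,\Pi}\,\mathrm{dev}(M_j\mid\Pi)\le2K'/d .$$

Suppose $K'\le c_0dm^2/20$. Then some pair $(j,\Pi)$ satisfies both (5) and $\mathrm{dev}(M_j\mid\Pi)\le c_0m^2$. Lemma B.2 bounds the probability in (5) below by $c_0n^{-12}$, a contradiction. So $K'=\Omega(Nm)$. Since $m\ge\lambda^3$, we conclude that $K=\Omega(Nm/\lambda)$. ∎

#### Step 5: Theorem 5.4

Give server $k$ an independent copy $M^{(k)}$ of the block matrix, and set $M=s^{-1/2}\sum_kM^{(k)}$. The server forms its share of $A$ with $M^{(k)}/\sqrt s$ and $b/s$ in place of $M$ and $b$. It rounds the share to precision $\epsilon/s$. As in item 3, the shares form a valid input with probability $1-o(1)$. An $\epsilon$-solution of the rounded game is a $3\epsilon$-solution of $A$.

To test the residuals, the coordinator sends $v$ and each server returns $M^{(k)}v$, all to inverse polynomial precision. This takes $O(sN\lambda)$ bits. It has the required accuracy unless some Gaussian coordinate exceeds $n$ in absolute value, which has probability below $e^{-n}$. So (5) still holds, with $\Pi$ now containing the transcript and all coins. If the protocol sends $K$ bits, the transcript has $K'=r(K+O(sN\lambda))$ bits.

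**The first two moments.** Given $\Pi$, the servers' inputs are independent, by the rectangle property of protocols. Let $\mu_{kj}$ and $\Sigma_{kj}$ be the conditional mean and covariance of $M^{(k)}_j$. Then $M_j$ has conditional covariance $\Sigma_j=\frac1s\sum_k\Sigma_{kj}$.

The function $\Lambda(\Sigma)=\operatorname{tr}(\Sigma-I)-\ln\det\Sigma$ is convex and is at least $\|\Sigma^{1/2}-I\|_F^2$. Gaussians maximize entropy for a given covariance, and the blocks $M_j^{(k)}$ are independent a priori. Therefore
$$\sum_{k,j}\mathbb E\big[\|\mu_{kj}\|^2+\Lambda(\Sigma_{kj})\big]\le2\sum_{k,j}I(M_j^{(k)};\Pi)\le2K'.$$
By the law of total variance,
$$\mathbb E\big\|\mathbb E[M_j\mid\Pi]\big\|^2=2m^2-\mathbb E\operatorname{tr}\Sigma_j=\frac1s\sum_k\mathbb E\|\mu_{kj}\|^2 .$$
With the convexity of $\Lambda$, these give
$$\mathbb E_{j,\Pi}\,\mathrm{dev}(M_j\mid\Pi)\le2K'/(sd). \tag{6}$$

**Gaussian replacement.** Let $X$ be Gaussian with the conditional mean and covariance of $M_j$. Perturbing a matrix in $\mathcal G(\sigma,1/25)$ by at most $\sigma/2$ at worst halves each singular value, so the result lies in $\mathcal G(\sigma/2,1/100)$. Mollification therefore gives a function $\psi$ with values in $[0,1]$ that is $0$ on the first set and $1$ outside the second. Its third derivatives are at most $n^{O(1)}$, with an absolute exponent.

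Replace the $s$ conditionally independent summands one at a time by Gaussians with the same first two moments (Lindeberg's method). Taylor's theorem gives
$$\big|\mathbb E\psi(X)-\mathbb E[\psi(M_j)\mid\Pi]\big|\le n^{O(1)}s^{-3/2}\sum_k\mathbb E\big[\|M_j^{(k)}\|_F^3\,\big|\,\Pi\big].$$
The right side has mean $n^{O(1)}/\sqrt s$. For a large absolute constant $c_1$ and $s\ge n^{c_1}$, it is at most $n^{-40}$ with probability at least $0.99$.

Suppose $K'\le c_0sdm^2/20$. By (6), some pair $(j,\Pi)$ satisfies this error bound, inequality (5), and $\mathrm{dev}(X)\le c_0m^2$. For this pair,
$$\Pr[X\notin\mathcal G(\sigma/2,1/100)]\le\mathbb E\psi(X)\le2n^{-40},$$
which contradicts Lemma B.2. So $K'=\Omega(sNm)$. Since $m\ge\lambda^3$, we conclude that $K=\Omega(sNm/\lambda)=\tilde\Omega(s\,Q(n,\epsilon))$. ∎

## C Comparison with Jia et al.

**The memory assumption.** The $\Omega(n/R^2)$ bound of [1] assumes server memory $O(n/(sTR^2)+1)$. Theorem 5.1 shows that some such assumption is necessary. For two servers and $T=n$, that bound is $\tilde\Omega(n^2)$ at near-optimal regret, while LAZY-E sends $\tilde O(n)$ bits. In general, LAZY-E improves on their protocol when $s\ll\min\{n,T\}$. Its regret exceeds their high-probability bound by a factor $\sqrt{\log(nT)}$.

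**The adversary.** In both papers the adversary knows the distribution of the next choice. In [1], the coordinator holds that distribution explicitly. In LAZY-E, the coordinator samples from it by asking the servers about earlier days, using coins that the adversary sees only after fixing the day's costs. This difference does not matter for oblivious streams, where the lower bound of [1] is proved, or for games.

**Scope.** Jia et al. also treat maximum and $\ell_p$ aggregation and report experiments. Our results are theoretical and rely on the linearity of the sum. Their shares are nonnegative, as in Theorem 5.1, whereas Theorem 5.4 uses the signed shares of Section 3.2.
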